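# Sharp fluctuation bounds for penalized complementarity systems with measurable obstacles and distributed-boundary controls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the penalty approximation of a double obstacle complementarity system of $p$-Laplace type in dimension $N\ge 3$. The lower order terms are monotone and normalized at zero, the obstacles $u_*\le 0\le u^*$ are only measurable, and the distributed-boundary control ranges over a ball of $L^{p'}(\Omega)\times L^{p'}(\Gamma_2)$. In this generality, states and optimal values can converge arbitrarily slowly. We prove that the number of times the control-to-state map can change by $\varepsilon$, as the penalty parameter grows, is nevertheless bounded independently of the obstacles, and we construct examples attaining the order of the bound. For $p=2$ the worst-case order is $\varepsilon^{-4}\sqrt{\log(1/\varepsilon)}$ if $N=3$ and $\varepsilon^{-2(N-1)}$ if $N\ge4$. For $p=2$ and obstacles bounded by one it is $\varepsilon^{-4}$ for all $N\ge3$. The exact order is found for every $1<p<\infty$ in the natural energy distance, and for every $p\ge2$ in the Sobolev norm. For $p\ge 2$ the same order is exact for the optimal values, in the worst case over obstacles and over coercive costs that are locally Lipschitz in the state.

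**Keywords** Complementarity problem · Penalty method · Measurable obstacles · Fluctuation bound · Simultaneous optimal control problem

**Mathematics Subject Classification** 49J40 · 49J20 · 47J20 · 35J87 · 90C33

## 1 Introduction

Let $\Omega\subset\mathbb R^N$, $N\ge3$, be a bounded Lipschitz domain with outer normal $\nu$. Its boundary $\Gamma$ is the disjoint union of measurable sets $\Gamma_1,\Gamma_2,\Gamma_3$, the first of positive surface measure. Fix $1<p<\infty$ and put $p'=p/(p-1)$. We consider the following system, with obstacles $u_*\le0\le u^*$ and control $(f,b)$.

**Problem 1** *Find $u,\mu\colon\Omega\to\mathbb R$ such that, with $Z=-\operatorname{div}a(x,\nabla u)+g(x,u)-f+\mu$,*

$$
\begin{aligned}
&\mu\ge0,\quad u\le u^*,\quad \mu(u-u^*)=0 &&\text{in }\Omega,\\
&Z\ge0,\quad u\ge u_*,\quad Z(u-u_*)=0 &&\text{in }\Omega,\\
&u=0&&\text{on }\Gamma_1,\\
&-a(x,\nabla u)\cdot\nu=b&&\text{on }\Gamma_2,\\
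&-a(x,\nabla u)\cdot\nu\in\partial\phi(x,u)&&\text{on }\Gamma_3.
\end{aligned}
$$

Penalty methods replace the constraints by a monotone term with a large coefficient $\lambda$. Wang-Yang-Teo [16] obtained convergence rates for a power penalty in option pricing, and Duan-Wang-Zhou [7] treated the Dirichlet case of Problem 1 for strongly monotone operators and $p>N$. Schiela-Wachsmuth [14] proved rates for smoothed optimal control problems with regular obstacles. Alphonse-Wachsmuth [1] proved convergence, with a rate for the constraint violation, for obstacles in $H^1$. Cen-Haddad-Nguyen-Zeng [5] allowed every $1<p<\infty$ and merely integrable obstacles. They showed that the penalized states converge strongly and that the optimal values of the associated control problems converge [5, Theorems 10 and 20]. These two theorems are qualitative, and we ask how far they can be made quantitative without any regularity of the obstacles.

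When a convergence theorem admits no rate, one may still be able to bound the number of $\varepsilon$-fluctuations, that is, of successive changes of size at least $\varepsilon$. This idea is established in ergodic theory; see Jones-Ostrovskii-Rosenblatt [10] and Avigad-Rute [2], and Kohlenbach-Safarik [11] for a general discussion. In finite-dimensional optimization, Mairal-Yu [12] and Giesen-Mueller-Laue-Swiercy [8] studied the related complexity of approximate regularization paths. For one fixed control, a fluctuation bound for Problem 1 follows from the classical monotonicity of the penalized minimum in $\lambda$. In optimal control, however, the control changes with $\lambda$, so each fluctuation may be produced by a different control. Summing the one-control bound over a net of the control ball loses a factor exponential in a power of $1/\varepsilon$. We know of no earlier estimate that avoids this loss.

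The contribution of the paper is threefold. For $0<\varepsilon\le1/3$ put

$$
\Phi(\varepsilon)=
\begin{cases}
\varepsilon^{-p(N-1)}&\text{if }p<N-1,\\
\varepsilon^{-p^2}\big(\log(1/\varepsilon)\big)^{1/p'}&\text{if }p=N-1,\\
\varepsilon^{-p-(p-1)(N-1)}&\text{if }N-1<p\le N,\\
\varepsilon^{-p-(p-1)N/p'}&\text{if }p>N,
\end{cases}
\qquad
\Phi_b(\varepsilon)=\min\{\Phi(\varepsilon),\varepsilon^{-p^2}\}.
$$

First, under the hypotheses of Sect. 3, the control-to-state map on a ball of controls has $O(\Phi(\varepsilon))$ fluctuations of size $\varepsilon$ in the energy distance (Theorem 11). The constant depends neither on the obstacles nor on the penalty function. For obstacles bounded by one and a fixed penalty function, the bound improves to $O(\Phi_b(\varepsilon))$. The hypotheses cover the differential operators and the penalty of [5], and they require $g(x,0)=0$ and $0\in\partial\phi(x,0)$. The proof charges the fluctuations of all controls to two reference problems.

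Second, both orders, including the logarithm, are attained for the $p$-Laplacian on a half-ball, for every admissible penalty function (Theorem 15). The obstacles are smooth but depend on $\varepsilon$. A single measurable obstacle attains $\Phi_b$ along a sequence, up to an arbitrarily slowly vanishing factor (Corollary 16). For $p\ge2$ all these results also hold in the Sobolev norm. For $p<2$ the exact order in that norm is left open (Remark 17).

Third, neither the states nor the optimal values in [5] have a convergence rate (Theorem 20). For $p\ge2$ and coercive costs that are locally Lipschitz in the state, the worst-case number of fluctuations of the optimal value has the exact order $\Phi$, or $\Phi_b$ for obstacles bounded by one (Theorem 21).

Section 2 fixes the notation and states the penalized problems. Section 3 proves the upper bounds, Sect. 4 constructs the examples, and Sect. 5 treats optimal control.

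## 2 Mathematical prerequisites

We write $\|\cdot\|_{q,D}$ for the norm of $L^q(D)$, $v^\pm=\max\{\pm v,0\}$, and $\wedge,\vee$ for minimum and maximum. The letter $C$ denotes positive constants that may change from line to line. Put

$$
V=\{v\in W^{1,p}(\Omega)\mid v=0\text{ on }\Gamma_1\},\qquad \|v\|=\|\nabla v\|_{p,\Omega},\qquad K=\{v\in V\mid u_*\le v\le u^*\text{ a.e. in }\Omega\}.
$$

Let $m$ be the sum of Lebesgue measure on $\Omega$ and surface measure on $\Gamma$. We identify $(f,b)\in\Lambda=L^{p'}(\Omega)\times L^{p'}(\Gamma_2)$ with the function $c$ equal to $f$ in $\Omega$, to $-b$ on $\Gamma_2$, and to zero elsewhere. We set

$$
\langle c,v\rangle=\int cv\,dm,\qquad \|c\|_\Lambda=\|c\|_{L^{p'}(m)},\qquad \Lambda_r=\{c\in\Lambda\mid\|c\|_\Lambda\le r\}.
$$

The energy distance, a form of the quasi-norm of Barrett-Liu [3], is

$$
d(u,v)=\Big(\int_\Omega(|\nabla u|+|\nabla v|)^{p-2}|\nabla u-\nabla v|^2\,dx\Big)^{1/p}.
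$$

It is continuous on $V\times V$ and satisfies

$$
\|u-v\|\le d(u,v)\quad(p\ge2),\qquad \|u-v\|^2\le d(u,v)^p(\|u\|+\|v\|)^{2-p}\quad(p<2). \tag{2.1}
$$

We use three standard inequalities, valid for $w\in V$ and $0<\delta\le1$:

$$
\|w\|_{p,\Omega}\le C\big(\delta\|w\|+\delta^{-N/p'}\|w\|_{1,\Omega}\big), \tag{2.2}
$$

$$
\|w\|_{p,\Gamma}\le C\big(\delta^{1/p'}\|w\|+\delta^{-(N-1)/p'}\|w\|_{1,\Gamma}\big), \tag{2.3}
$$

$$
\|w\|_{p,\Gamma}^p\le C\|w\|_{p,\Omega}^{p-1}\|w\|. \tag{2.4}
$$

The first two follow from the scaled Poincaré and trace inequalities, after subtracting means on patches of diameter comparable to $\delta$. For the third see [9, Theorem 1.5.1.10].

If $c^*$ is the decreasing rearrangement of $|c|$ with respect to $m$ and $c^{**}(s)=s^{-1}\int_0^sc^*$, the inequalities of Hardy-Littlewood and Hardy [4] state that

$$
\int_D|c|\,dm\le s\,c^{**}(s)\quad\text{if }m(D)\le s,\qquad \|c^{**}\|_{L^{p'}(0,\infty)}\le p\|c\|_\Lambda. \tag{2.5}
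$$

As in [5], Problem 1 is always understood in the following weak sense.

**Problem 2** *Find $u\in K$ such that, for all $v\in K$,*

$$
\int_\Omega a(x,\nabla u)\cdot\nabla(v-u)+g(x,u)(v-u)\,dx+\int_{\Gamma_3}\phi(x,v)-\phi(x,u)\,d\Gamma\ge\langle c,v-u\rangle .
$$

Let $\mathcal A(x,\cdot)$ and $G(x,\cdot)$ be the potentials of $a(x,\cdot)$ and $g(x,\cdot)$ that vanish at zero. Given penalty functions $\Theta_\pm$, define

$$
\begin{aligned}
E(v)&=\int_\Omega\mathcal A(x,\nabla v)+G(x,v)\,dx+\int_{\Gamma_3}\phi(x,v)\,d\Gamma,\\
P(v)&=\int_\Omega\Theta_+\big((v-u^*)^+\big)+\Theta_-\big((u_*-v)^+\big)\,dx.
\end{aligned}
$$

Put $F_\lambda=E+\lambda P$ for $0<\lambda<\infty$. Put $F_\infty=E$ on $K$ and $F_\infty=+\infty$ outside $K$.

**Problem 3** *Given $0<\lambda\le\infty$ and $c\in\Lambda$, minimize $F_\lambda(v)-\langle c,v\rangle$ over $v\in V$.*

We denote the minimizer by $S_\lambda c$ and the minimum by $e_\lambda(c)$.

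**Definition 4** For $\mathcal C\subset\Lambda$, let $\mathcal N_d(\varepsilon,\mathcal C)$ be the supremum of the integers $l$ for which there are parameters

$$
0<\lambda_1<\lambda_1'\le\lambda_2<\lambda_2'\le\dots\le\lambda_l<\lambda_l'\le\infty \tag{2.6}
$$

and controls $c_1,\dots,c_l\in\mathcal C$ with $d(S_{\lambda_j}c_j,S_{\lambda_j'}c_j)\ge\varepsilon$ for all $j$. The number $\mathcal N_V(\varepsilon,\mathcal C)$ is defined in the same way with the norm distance of $V$.

## 3 Fluctuation bounds for penalized complementarity problems

We make the following assumptions on the data.

$\underline{H(a)}$: $a=\nabla_\xi\mathcal A$ is a Carathéodory map with $a(x,0)=0$ and $|a(x,\xi)|\le C(1+|\xi|^{p-1})$. For some $\gamma>0$, a.e. $x$ and all $\xi,\eta$,

$$
\mathcal A(x,\eta)-\mathcal A(x,\xi)-a(x,\xi)\cdot(\eta-\xi)\ge\gamma(|\xi|+|\eta|)^{p-2}|\xi-\eta|^2 .
$$

$\underline{H(g)}$: $g$ is a Carathéodory function, nondecreasing in its second variable, with $g(x,0)=0$. Moreover $G(\cdot,v)\in L^1(\Omega)$ for all $v\in V$.

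$\underline{H(\phi)}$: $\phi$ is measurable in $x$ and convex in $s$, with $\phi(x,s)\ge\phi(x,0)=0$. Moreover $\phi(\cdot,v)\in L^1(\Gamma_3)$ for all $v\in V$.

$\underline{H(\Theta)}$: $\Theta_\pm\colon[0,\infty)\to[0,\infty)$ are convex, vanish exactly at zero, and satisfy $\Theta_\pm(s)\le C(1+s^p)$.

$\underline{H(0)}$: $u_*,u^*\colon\Omega\to\mathbb R$ are measurable and $u_*\le0\le u^*$.

These hypotheses are in force for the rest of the paper.

***Remark 5*** The operators in [5] have the form $a_0(x,|\xi|)\xi$ and satisfy $\nabla_\xi a(x,\xi)y\cdot y\ge a_3|\xi|^{p-2}|y|^2$. By Taylor's formula and [5, Lemma 5], they satisfy $H(a)$. The normalizations of $g$ and $\phi$ at zero are not assumed in [5]. If $g(\cdot,0)\in L^{p'}(\Omega)$ and $\partial\phi(\cdot,0)$ has a selection in $L^{p'}(\Gamma_3)$, they are achieved by moving these terms into $c$. The proofs in this section apply to any $c\in L^{p'}(m)$.

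***Example 6*** The power penalty of [5, (3.6)], with parameters $\varepsilon_0>0$ and $\delta_0\ge1$, corresponds to

$$
\Theta_\pm'(s)=(s^{1/p'}+\varepsilon_0)^{1/\delta_0}\mp\varepsilon_0^{1/\delta_0}.
$$

It satisfies $H(\Theta)$ because $1+1/p'\le p$. Since $\Theta_-'(0)>0$, this penalty term jumps at the lower obstacle. Problem 3 fills in the jump, and every solution of [5, Problem 9] solves Problem 3.

We first collect some standard consequences of convexity.

**Lemma 7** *Let $0<\lambda\le\infty$ and $c\in L^{p'}(m)$.*

(i) *On every closed convex set $D\subset V$ containing $0$, the functional $F_\lambda-\langle c,\cdot\rangle$ has a unique minimizer $u$, and*

$$
F_\lambda(v)-\langle c,v\rangle\ge F_\lambda(u)-\langle c,u\rangle+\gamma\,d(u,v)^p\quad(v\in D), \tag{3.1}
$$

$$
\gamma\|u\|^p\le F_\lambda(u)\le\langle c,u\rangle\le C\|c\|_\Lambda^{p'}. \tag{3.2}
$$

(ii) *$S_\infty c$ is the solution of Problem 2, and $S_\lambda c\to S_\infty c$ in $V$ as $\lambda\to\infty$. For $\lambda<\lambda'$,*

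$$
\gamma\,d(S_\lambda c,S_{\lambda'}c)^p\le e_{\lambda'}(c)-e_\lambda(c). \tag{3.3}
$$

(iii) *If $p\ge2$, then $\|S_\lambda c-S_\lambda\tilde c\|\le C_S\|c-\tilde c\|_\Lambda^{1/(p-1)}$, with $C_S\ge1$ independent of $\lambda$ and of the obstacles.*

***Proof*** The functional $F_\lambda$ is convex, and it is lower semicontinuous by Fatou's lemma. Also $F_\lambda(v)\ge\gamma\|v\|^p$ and $F_\lambda(0)=0$, so a minimizer $u$ exists. Write the functional to be minimized as $\int_\Omega\mathcal A(x,\nabla v)\,dx+Q(v)$ with $Q$ convex. Minimality is equivalent to

$$
\int_\Omega a(x,\nabla u)\cdot\nabla(v-u)\,dx+Q(v)-Q(u)\ge0\quad(v\in D).
$$

Together with $H(a)$, this gives (3.1) and uniqueness. Differentiating the $G$-term as well identifies $S_\infty c$ with the solution of Problem 2. The choice $v=0$ gives (3.2), and the choice $v=S_{\lambda'}c$ gives (3.3).

By (3.2), the states are bounded and $P(S_\lambda c)\to0$. Their weak cluster points therefore lie in $K$, and lower semicontinuity yields $e_\lambda(c)\uparrow e_\infty(c)$. Strong convergence follows from (3.3) and (2.1). For (iii), add the inequalities (3.1) for $c$ and $\tilde c$. □

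Since $F_\lambda$ is an integral functional, for $\lambda<\infty$ we have

$$
F_\lambda(v\wedge w)+F_\lambda(v\vee w)=F_\lambda(v)+F_\lambda(w). \tag{3.4}
$$

For all $\lambda\le\infty$ we also have $F_\lambda(v)=F_\lambda(v^+)+F_\lambda(-v^-)$. The lower order integrands do not increase when their argument moves towards zero.

Given $0\le M\in L^{p'}(m)$ and $0<T\le\infty$, we introduce two reference problems:

$$
R^\pm_\lambda=\min\{F_\lambda(\pm v)-\langle M,v\rangle\mid v\in V,\ 0\le v\le T\},\qquad R_\lambda=R_\lambda^++R_\lambda^-.
$$

Both values are nonpositive and nondecreasing in $\lambda$. The next lemma bounds a fluctuation of any control by an increment of $R_\lambda$.

**Lemma 8** *Put $\gamma_p=2^{1-p}\gamma$ if $p\ge2$ and $\gamma_p=0$ if $p<2$. For $0<\lambda<\lambda'\le\infty$ and $u=S_\lambda c$,*

$$
\begin{aligned}
\gamma\,d(S_\lambda c,S_{\lambda'}c)^p\le{}&2(R_{\lambda'}-R_\lambda)+\langle|c|,(|u|-T)^+\rangle\\
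&+2\sup_{w\in V,\ 0\le w\le T}\big\{\langle|c|-M,w\rangle-\gamma_p\|w\|^p\big\}.
\end{aligned} \tag{3.5}
$$

***Proof*** Let $U$ and $U'$ attain $R^+_\lambda$ and $R^+_{\lambda'}$. Put

$$
y_+=u^+\wedge T,\qquad z_+=y_+\wedge U',\qquad w_+=y_+-z_+.
$$

Since $0\le z_+\le U'$, we have $P(z_+)\le P(U')$. Hence

$$
F_{\lambda'}(z_+)-F_\lambda(z_+)\le F_{\lambda'}(U')-F_\lambda(U'),
$$

where both sides vanish if $\lambda'=\infty$. By (3.4),

$$
F_\lambda(z_+)-F_\lambda(y_+)=F_\lambda(U')-F_\lambda(U'+w_+).
$$

We add these relations. The function $U'+w_+=U'\vee y_+$ is admissible for $R_\lambda^+$, so (3.1) gives

$$
\begin{aligned}
F_{\lambda'}(z_+)-F_\lambda(y_+)&\le F_{\lambda'}(U')-F_\lambda(U'+w_+)\\
&\le R^+_{\lambda'}-R^+_\lambda-\langle M,w_+\rangle-\gamma\,d(U,U'+w_+)^p.
\end{aligned}
$$

If $p\ge2$, then (3.1) also gives $\gamma\|U'-U\|^p\le R^+_{\lambda'}-R^+_\lambda$. Therefore

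$$
\gamma\,d(U,U'+w_+)^p\ge\gamma_p\|w_+\|^p-(R^+_{\lambda'}-R^+_\lambda).
$$

For $p<2$ this last inequality is trivial. In both cases

$$
F_{\lambda'}(z_+)-F_\lambda(y_+)\le2(R^+_{\lambda'}-R^+_\lambda)-\langle M,w_+\rangle-\gamma_p\|w_+\|^p. \tag{3.6}
$$

Starting from $y_-=u^-\wedge T$ and the second reference problem, we obtain $z_-$, $w_-$ and the analogous bound for $F_{\lambda'}(-z_-)-F_\lambda(-y_-)$.

Now use $v=z_+-z_-$ as a competitor for $e_{\lambda'}(c)$. We have

$$
\begin{gathered}
F_{\lambda'}(v)=F_{\lambda'}(z_+)+F_{\lambda'}(-z_-),\qquad F_\lambda(u)\ge F_\lambda(y_+)+F_\lambda(-y_-),\\
|u-v|=(|u|-T)^++w_++w_-.
\end{gathered}
$$

By (3.6) and its analogue, $e_{\lambda'}(c)-e_\lambda(c)$ is at most the right side of (3.5). Apply (3.3). □

Controls with a common majorant, in particular box-constrained controls, are covered at once.

**Theorem 9** *Let $0\le\bar c\in L^{p'}(m)$ and $\mathcal C=\{c\in\Lambda\mid|c|\le\bar c\}$. For all parameters (2.6),*

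$$
\sum_j\sup_{c\in\mathcal C}d(S_{\lambda_j}c,S_{\lambda_j'}c)^p\le C\|\bar c\|_\Lambda^{p'}.
$$

*Consequently $\mathcal N_V(\varepsilon,\mathcal C)=O(\varepsilon^{-\max\{p,2\}})$, uniformly in the obstacles and in $\Theta_\pm$.*

***Proof*** Take $M=\bar c$ and $T=\infty$. The last two terms of (3.5) vanish, and $-C\|\bar c\|_\Lambda^{p'}\le R_\lambda\le0$ by (3.2). Sum over $j$, and then use (2.1) and (3.2). □

A ball of $\Lambda$ has no common majorant, so $M$ and $T$ must depend on $\varepsilon$. Define

$$
M_\varepsilon=\varepsilon^{-(p-1)\max\{N-1,\,N/p'\}},\qquad
T_\varepsilon=\begin{cases}\varepsilon^{p+1-N}&\text{if }p<N-1,\\ (\log(1/\varepsilon))^{1/p'}&\text{if }p=N-1,\\ 1&\text{if }p>N-1.\end{cases}
$$

Then $\Phi(\varepsilon)=M_\varepsilon T_\varepsilon\varepsilon^{-p}$. The next proof uses the truncation method of Stampacchia [15].

**Lemma 10** *For each $r>0$ there is $C_1$, independent of the obstacles and of $\Theta_\pm$, such that*

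$$
\big\|(|S_\lambda c|-C_1T_\varepsilon)^+\big\|_{L^p(m)}\le C_1\varepsilon^p
$$

*for all $c\in\Lambda_r$, $0<\lambda\le\infty$ and $0<\varepsilon\le1/3$.*

***Proof*** If $p\le N-1$, let $q=(N-1)p/(N-p)$. If $p>N-1$, choose a finite $q>p^2$ with $V\subset L^q(m)$. This is possible because $(N-1)p/(N-p)>p^2$ for $N-1<p<N$. In all cases the embedding $V\subset L^q(m)$ is continuous. The number

$$
\vartheta=\frac{1}{p-1}\Big(\frac pq-\frac1p\Big)
$$

equals $\frac1p-\frac1{N-1}$ if $p\le N-1$, and is negative otherwise.

Let $u=S_\lambda c$ and $m_j=2^{-j}m(\overline\Omega)$ for $j\ge0$. Put

$$
k_j=\min\{k\ge0\mid m(|u|>k)\le m_j\},\qquad \Delta_j=k_{j+1}-k_j,\qquad z_j=(|u|-k_j)^+\wedge\Delta_j.
$$

The competitor $u-\operatorname{sign}(u)z_j$ lies between $0$ and $u$. Its gradient vanishes on $\{k_j<|u|<k_{j+1}\}$ and equals $\nabla u$ almost everywhere else. Minimality of $u$ and (2.5) give

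$$
\gamma\|z_j\|^p\le\langle|c|,z_j\rangle\le\Delta_j\,m_j\,c^{**}(m_j).
$$

If $\Delta_j>0$, then $z_j=\Delta_j$ on a set of measure at least $m_{j+1}$, and so $\Delta_j^pm_{j+1}^{p/q}\le C\|z_j\|^p$. It follows that

$$
\Delta_j\le C2^{j\vartheta}\alpha_j,\qquad\text{where }\ \alpha_j^p=m_j\,c^{**}(m_j)^{p'}.
$$

Since $c^{**}$ is nonincreasing, (2.5) yields $\sum_j\alpha_j^p\le2\int_0^\infty(c^{**})^{p'}\le C$.

If $p>N-1$, then $|u|\le\sum_j\Delta_j\le C$ holds $m$-a.e., and the proof is finished. Otherwise let $l=\lceil p(N-1)\log_2(1/\varepsilon)\rceil$. As $k_0=0$, summation gives $k_l\le C2^{l\vartheta}$ if $p<N-1$, and Hölder's inequality gives $k_l\le Cl^{1/p'}$ if $p=N-1$. Thus $k_l\le CT_\varepsilon$. Finally,

$$
\|(|u|-k_l)^+\|_{L^p(m)}\le\sum_{j\ge l}\Delta_jm_j^{1/p}\le C\sum_{j\ge l}2^{-j/(N-1)}\le C\varepsilon^p.\qquad\square
$$

**Theorem 11** *Assume $H(a)$, $H(g)$, $H(\phi)$, $H(\Theta)$ and $H(0)$. Let $r>0$ and $0<\varepsilon\le1/3$.*

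(i) *We have $\mathcal N_d(\varepsilon,\Lambda_r)\le C\Phi(\varepsilon)$, where $C$ depends only on $\Omega,\Gamma_1,p,\gamma,r$.*

(ii) *If $-1\le u_*\le u^*\le1$, then $\mathcal N_d(\varepsilon,\Lambda_r)\le C\Phi_b(\varepsilon)$, where $C$ may also depend on $\Theta_\pm$.*

*For $p\ge2$ the same bounds hold for $\mathcal N_V$.*

***Proof*** (i) Take $T=C_1T_\varepsilon$. By Lemma 10, the second term on the right of (3.5) is at most $C\varepsilon^p$. We choose a constant $M$ for which the supremum is also at most $C\varepsilon^p$.

Suppose $p\ge2$. Apply (2.2) with $\delta=\varepsilon^{p-1}$ and (2.3) with $\delta=\varepsilon^p$. For $c\in\Lambda_r$ and $w\ge0$ we get

$$
\langle|c|,w\rangle\le C_2\varepsilon^{p-1}\|w\|+C_2M_\varepsilon\int w\,dm.
$$

By Young's inequality, $M=C_2M_\varepsilon$ has the required property.

For any $p$ and $0\le w\le T$ we also have

$$
\langle|c|-M,w\rangle\le T\int(|c|-M)^+dm\le Tr^{p'}M^{-1/(p-1)}. \tag{3.7}
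$$

If $p<2$, then $p<N-1$. With $M=M_\varepsilon$, the right side of (3.7) is $C\varepsilon^{p+1-N}\varepsilon^{N-1}=C\varepsilon^p$.

In both cases, for all $c\in\Lambda_r$,

$$
\gamma\,d(S_\lambda c,S_{\lambda'}c)^p\le2(R_{\lambda'}-R_\lambda)+C\varepsilon^p. \tag{3.8}
$$

Hence, for a large constant $C_3$, each fluctuation of size $C_3\varepsilon$ increases $R_\lambda$ by at least $\varepsilon^p$. Since $-2MT\,m(\overline\Omega)\le R_\lambda\le0$, there are at most $CMT\varepsilon^{-p}\le C\Phi(\varepsilon)$ such fluctuations. Replacing $\varepsilon$ by $\varepsilon/C_3$ proves (i).

(ii) By (i), it suffices to prove the bound $C\varepsilon^{-p^2}$. The penalized states need not be bounded, so we separate small and large parameters. From (3.2) and $H(\Theta)$,

$$
P(S_\lambda c)\le C/(1+\lambda)\qquad(c\in\Lambda_r). \tag{3.9}
$$

Put $\delta=\varepsilon^{pp'}$ and $\bar\lambda=\delta^{-1-N/p'}$.

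Let $\lambda\ge\bar\lambda$ and $w=(|S_\lambda c|-2)^+$. Convexity gives $\Theta_\pm(s)\ge\Theta_\pm(1)s$ for $s\ge1$, so $\|w\|_{1,\Omega}\le C/\bar\lambda$. Then (2.2) gives $\|w\|_{p,\Omega}\le C\delta$, and (2.4) gives $\|w\|_{L^p(m)}\le C\varepsilon^p$. In view of (3.7), inequality (3.8) holds for $\lambda\ge\bar\lambda$ with $T=2$ and $M=\varepsilon^{-p(p-1)}$. Thus, for $C_3$ large, at most $C\varepsilon^{-p^2}$ fluctuations of size $C_3\varepsilon$ lie in $[\bar\lambda,\infty]$.

For $\lambda<\lambda'\le\bar\lambda$, (3.3) and (3.9) give

$$
\gamma\,d(S_\lambda c,S_{\lambda'}c)^p\le(\lambda'-\lambda)P(S_\lambda c)\le C\Big(\frac{1+\lambda'}{1+\lambda}-1\Big).
$$

Each fluctuation in this range multiplies $1+\lambda$ by at least $1+\varepsilon^p/C$. Their number is at most $C\varepsilon^{-p}\log(1+\bar\lambda)\le C\varepsilon^{-p^2}$. At most one further interval contains $\bar\lambda$ in its interior. Rescaling $\varepsilon$ proves (ii), and the last assertion follows from (2.1). □

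## 4 Sharpness of the fluctuation bounds

All examples use the following model, which also satisfies the hypotheses of [5]. The functions $\Theta_\pm$ are arbitrary subject to $H(\Theta)$.

$\underline{H(\mathrm{mod})}$: $\Omega=\{|x|<2,\ x_N>0\}$, $\Gamma_2=\{|x|<2,\ x_N=0\}$, $\Gamma_3=\emptyset$, $a(x,\xi)=|\xi|^{p-2}\xi$, $g(x,s)=|s|^{p-2}s$ and $u_*=0$.

Write $K(\psi)=\{v\in V\mid0\le v\le\psi\text{ a.e.}\}$, and let $S^\psi c$ solve Problem 2 with $u^*=\psi$. A *chain* is a finite or infinite sequence $\psi_0\ge\psi_1\ge\dots\ge0$ in $C(\overline\Omega)$.

It is well known that constraints on sets of small measure can have a large effect; compare Cioranescu-Murat [6]. We use this to make the penalty path of one obstacle follow an arbitrary chain.

**Lemma 12** *Assume $H(\mathrm{mod})$. Let $(\psi_j)$ be a chain, let $\mathcal C_j\subset\Lambda$ be finite sets, and let $\eta_j,\bar\lambda_j>0$. There are a measurable obstacle $0\le u^*\le\psi_0$ with $K(u^*)=\bigcap_jK(\psi_j)$, and strictly increasing finite parameters $\lambda_j\ge\bar\lambda_j$, such that*

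$$
\|S_{\lambda_j}c-S^{\psi_j}c\|<\eta_j\qquad\text{for all }j\text{ and }c\in\mathcal C_j. \tag{4.1}
$$

*For a finite chain, (4.1) can also be achieved with $u^*\in C^\infty(\overline\Omega)$ and $0\le u^*\le\max\psi_0$.*

***Proof*** We first show that, for fixed $\lambda<\infty$ and $c$, the state $S_\lambda c$ is continuous under convergence in measure of nonnegative obstacles. Let $\chi_i\to\chi$ in measure, with penalty terms $P_i,P$ and states $u_i,u$. By (3.1),

$$
2\gamma\,d(u_i,u)^p\le\lambda\big(P(u_i)-P_i(u_i)+P_i(u)-P(u)\big).
$$

The $u_i$ are bounded in $V$, hence precompact in $L^p(\Omega)$. By $H(\Theta)$ and Vitali's theorem the right side tends to zero, so $u_i\to u$ in $V$.

Next let $O=\{x\in\Omega\mid x_1\in O'\}$, where $O'\subset\mathbb R$ is open and dense. Such sets can have arbitrarily small measure. If $\psi$ is continuous, $v\in V$ and $v\le\psi$ a.e. in $O$, then $v\le\psi$ a.e. in $\Omega$. Indeed, on almost every segment parallel to $e_1$, a representative of $v$ is continuous and satisfies the inequality on a dense set.

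We now construct obstacles $\chi_j\ge\psi_j$ with $K(\chi_j)=K(\psi_j)$, starting from $\chi_0=\psi_0$. Given $\chi_j$, Lemma 7(ii) provides $\lambda_j\ge\bar\lambda_j$, larger than the earlier parameters, such that the $j$-th condition in (4.1) holds for the obstacle $\chi_j$. By continuity, there is $r_j>0$ such that this condition persists for every nonnegative obstacle that differs from $\chi_j$ on a set of measure at most $r_j$. We may assume $r_j\le r_{j-1}/2$. Choose a set $O$ as above with $|O|\le r_j/2$. Put $\chi_{j+1}=\psi_{j+1}$ on $O$ and $\chi_{j+1}=\chi_j$ elsewhere. Then $K(\chi_{j+1})=K(\psi_{j+1})$.

The sequence $\chi_j$ is nonincreasing. Its limit, or last term, $u^*$ differs from $\chi_j$ on a set of measure at most $\sum_{i\ge j}r_i/2\le r_j$, and so has the stated properties. For a finite chain, (4.1) consists of finitely many strict inequalities, which survive a sufficiently fine mollification of $u^*$. □

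It remains to construct long chains. Fix a smooth radial function $\zeta$, equal to $1$ for $|x|\le1$ and to $0$ for $|x|\ge2$, whose radial derivative in between is a negative multiple of $\exp\big(-1/((|x|-1)(2-|x|))\big)$. Then $|\nabla\zeta|^{p-2}\nabla\zeta$ is smooth for every $p>1$, and $\partial_\nu\zeta=0$ on $\Gamma_2$.

We use the comparison principle in the following form. Let $W\in C^\infty(\overline\Omega)$ have Lipschitz flux $|\nabla W|^{p-2}\nabla W$, and suppose that $W\le\psi$, that $W\le0$ on $\Gamma_1$, and that

$$
-\Delta_pW+W^{p-1}\le c\ \text{ in }\Omega\cap\{W>0\},\qquad |\nabla W|^{p-2}\partial_\nu W\le c\ \text{ on }\Gamma_2. \tag{4.2}
$$

Then $u=S^\psi c$ satisfies $u\ge W$. To see this, test (4.2) with $(W-u)^+$, test Problem 2 with $u\vee W$, and use strict monotonicity.

For small $\varepsilon$ put

$$
(n,h)=(N-1,\varepsilon^p)\ \text{ if }p\le N,\qquad (n,h)=(N,\varepsilon^{p-1})\ \text{ if }p>N.
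$$

In both cases

$$
M_\varepsilon=h^{-n/p'},\qquad \varepsilon h^{1-N/p}=\varepsilon^ph^{-n/p}. \tag{4.3}
$$

Choose at least $h^{-n}/C$ disjoint balls $B(x_i,3h)\subset B(0,1)$. They are centred on $\Gamma_2$ if $n=N-1$, and contained in $\Omega$ if $n=N$. Let $\Sigma_i=\Gamma_2\cap B(x_i,h)$ in the first case and $\Sigma_i=B(x_i,h)$ in the second, so that $m(\Sigma_i)=\omega_nh^n$ with $\omega_n$ the volume of the unit ball of $\mathbb R^n$. Put

$$
D_i=\Omega\cap B(x_i,3h),\qquad A_i=D_i\setminus B(x_i,2h),\qquad\zeta_i(x)=\zeta\big((x-x_i)/h\big).
$$

Let $\pi_i(v)$ be the mean of $v$ over $\Sigma_i$ minus its mean over $A_i$. The scaled Poincaré and trace inequalities give

$$
|\pi_i(v)|\le C_Ph^{1-N/p}\|\nabla v\|_{p,D_i}. \tag{4.4}
$$

The next lemma shows that a sufficiently strong force on $\Sigma_i$ detects the height of a bump in the obstacle.

**Lemma 13** *Assume $H(\mathrm{mod})$. There is $C_0=C_0(N,p)$ with the following property. Let $s\ge0$, $t>0$, $(s+t)h^{p'}\le t$ and $0\le\theta\le1$. Suppose that $\psi\ge0$ equals $s+\theta t\zeta_i$ on $D_i$, that $c\ge0$, and that*

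$$
c\ge C_0t^{p-1}h^{N-p-n}\ \text{ on }\Sigma_i,\qquad S^\psi c\ge s-t/10\ \text{ on }D_i.
$$

*Then $|\pi_i(S^\psi c)-\theta t|\le t/10$.*

***Proof*** Let $u=S^\psi c$ and $Y=s-t/10+(\theta t+t/10)\zeta_i$. Put $w=(Y-u)^+$ in $D_i$ and $w=0$ elsewhere. Since $w=0$ on $A_i$ and $Y\le\psi$ on $D_i$, we have $u+w\in K(\psi)$. Moreover $w\le2t$, and $w=s+\theta t-u$ on $\Sigma_i$. Minimality gives

$$
\langle c,w\rangle\le E(u+w)-E(u)\le\frac1p\int_{D_i}|\nabla Y|^p\,dx+(s+t)^{p-1}\int_{D_i}w\,dx\le Ct^ph^{N-p}.
$$

The mean of $w$ over $\Sigma_i$ is therefore at most $Ct/C_0$, which is at most $t/10$ for large $C_0$. So the mean of $u$ over $\Sigma_i$ lies in $[s+\theta t-t/10,\,s+\theta t]$, while its mean over $A_i$ lies in $[s-t/10,\,s]$. □

We now lower the obstacle layer by layer, removing the bumps of each layer in turn.

**Lemma 14** *Assume $H(\mathrm{mod})$, and let $\Psi=\Phi$ or $\Psi=\Phi_b$. There is $\sigma_0>0$ such that the following holds for all small $\varepsilon$, with $\sigma=\sigma_0\varepsilon$. There are finitely many controls $c_I\in\Lambda_1$, linear functionals $\ell_I$ on $V$ of norm at most one, and a finite chain consisting of at least $\Psi(\varepsilon)/C$ successive triples $\psi'\ge\psi''\ge\psi'''$, with these properties.*

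(i) *For each member $\psi$ and each $I$ there is $\theta_I(\psi)\in\{0,\frac12,1\}$ with*

$$
|\ell_I(S^\psi c_I)-\theta_I(\psi)\sigma|\le\sigma/10.
$$

*The value $\frac12$ occurs only at middle members of triples.*

(ii) *Each triple has an index $I$ for which $\theta_I$ takes the values $1,\frac12,0$ in this order. For this index, $S^{\psi'}c_I$ and $S^{\psi'''}c_I$ are at least $4\sigma/5$ apart, both in norm and with respect to $d$.*

(iii) *If $\Psi=\Phi_b$, all members are bounded by one.*

***Proof*** *Step 1: local forces.* Let $k=\lceil h^{p+1-N}\rceil$ if $\Psi=\Phi_b$ and $p\le N-1$, and let $k=1$ otherwise. Divide the indices $i$ into groups $I$ of size $k$, discarding a remainder. There are at least $h^{-n}/(Ck)$ groups. For a small constant $0<\kappa\le1/2$, put

$$
t=\kappa\varepsilon h^{1-N/p}k^{-1/p},\qquad \ell_I=C_P^{-1}h^{N/p-1}k^{-1/p'}\sum_{i\in I}\pi_i,\qquad\sigma_0=\kappa/C_P.
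$$

By (4.4) and Hölder's inequality,

$$
|\ell_I(v)|\le\|\nabla v\|_{p,D_I},\qquad\text{where } D_I=\bigcup_{i\in I}D_i. \tag{4.5}
$$

Let $c_I^1$ equal $C_0t^{p-1}h^{N-p-n}$ on $\bigcup_{i\in I}\Sigma_i$ and zero elsewhere. By (4.3), this value is $C_0\kappa^{p-1}(kh^n)^{-1/p'}$. Hence $\|c_I^1\|_\Lambda\le1/2$ for small $\kappa$.

*Step 2: background forces.* We choose a height $H\ge0$ and controls $c_I^0\ge0$ of norm at most $1/2$ such that

$$
S^\psi c\ge s-t/10\ \text{ on }D_I\qquad\text{whenever }0\le s\le H,\ \psi\ge s,\ c\ge c_I^0. \tag{4.6}
$$

(a) If $p<N-1$, or if $p=N-1$ and $\Psi=\Phi_b$, take $H=0$ and $c_I^0=0$.

(b) If $p>N-1$, take $H=\kappa$. Let $c_I^0=\kappa^{p-1}(1+\|\Delta_p\zeta\|_\infty)$ in $\Omega$ and $c_I^0=0$ on $\Gamma$. Its norm is at most $1/2$ for small $\kappa$, and comparison with $W=s\zeta$ gives (4.6).

(c) Let $p=N-1$ and $\Psi=\Phi$. Then $p\ge2$, $I=\{i\}$ and $t=\kappa$. We use a tilted version of Moser's logarithmic function [13]. Put

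$$
y=x-x_i+he_N,\qquad \rho=|y|+3y_N,\qquad\tau=\log\frac1{4h},\qquad H=\kappa\tau^{1/p'},\qquad W_s=\frac s\tau\log\frac1\rho.
$$

On $\overline\Omega$ we have $\max\{4h,|x-x_i|\}\le\rho\le4|y|$ and $10\le|\nabla\rho|^2\le16$. The Hessian of $\rho$ has eigenvalues $0$ and $1/|y|$, so

$$
\Delta_p\rho\le(N+p-3)\frac{|\nabla\rho|^{p-2}}{|y|}=2(p-1)\frac{|\nabla\rho|^{p-2}}{|y|}.
$$

Consequently

$$
\Delta_p(-\log\rho)=(p-1)\frac{|\nabla\rho|^p}{\rho^p}-\frac{\Delta_p\rho}{\rho^{p-1}}\ge(p-1)\frac{|\nabla\rho|^{p-2}}{\rho^{p-1}}\Big(\frac{|\nabla\rho|^2}{\rho}-\frac2{|y|}\Big)\ge0.
$$

Also $W_s\le s$ in $\Omega$ and $W_s\le0$ on $\Gamma_1$. Thus $W_s$ satisfies (4.2), for all $0\le s\le H$, with the control

$$
c_I^0=(W_H^+)^{p-1}\ \text{ in }\Omega,\qquad c_I^0=\Big(\frac{4H}{\tau\rho}\Big)^{p-1}\ \text{ on }\Gamma_2.
$$

Since $\Gamma_2$ has dimension $p$, we have $\int_{\Gamma_2}\rho^{-p}\,d\Gamma\le C\tau$. Therefore

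$$
\|c_I^0\|_\Lambda^{p'}\le C(H/\tau)^p(1+\tau)\le C\kappa^p,
$$

and the norm is at most $1/2$ for small $\kappa$. On $D_i$ we have $\rho\le16h$. Hence $W_s\ge s-\kappa\tau^{-1/p}\log4\ge s-t/10$ there, for small $\varepsilon$. This proves (4.6).

*Step 3: the chain.* Put $c_I=c_I^0+c_I^1$. The members of the chain have the form

$$
\psi=s+t\sum_I\theta_I\sum_{i\in I}\zeta_i.
$$

Let $s$ run downwards through the multiples of $t$ in $[0,H]$. At each level, start with all $\theta_I=1$ and treat the groups one after another. For each group, record the three obstacles obtained by setting its coefficient to $1$, $\frac12$ and $0$, and then leave that coefficient at $0$. A level ends with the constant $s$, and the next level starts with a function that is at most $s$. So the sequence is nonincreasing.

The number of triples is at least $(\lfloor H/t\rfloor+1)h^{-n}/(Ck)$. In case (a), this is at least $\varepsilon^{-p(N-1)}/C$ when $\Psi=\Phi$, and at least $\varepsilon^{-p^2}/C$ when $\Psi=\Phi_b$. In cases (b) and (c), by (4.3), it is at least

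$$
\frac{Hh^{-n}}{Ct}=\frac{HM_\varepsilon}{C\kappa\varepsilon^p}\ge\frac{\Phi(\varepsilon)}{C'}.
$$

The condition $(s+t)h^{p'}\le t$ is trivial in case (a). In the other cases it holds for small $\varepsilon$, because $t\ge\kappa h^{p'-n/p}$ and $H\le\log(1/h)$. By (4.6), Lemma 13 applies to every member of the chain, every $c_I$ and every $i\in I$. Summation over $i\in I$ gives (i).

The norm estimate in (ii) follows from (i). For $p\ge2$ it implies the estimate for $d$. For $p<2$ we are in case (a), so $S^{\psi'''}c_I=0$ on $D_I$. By (4.5), the $d$-distance is then at least $\|\nabla S^{\psi'}c_I\|_{p,D_I}\ge9\sigma/10$. Finally, if $\Psi=\Phi_b$, then $H\le\kappa$ and $t\le\kappa$, which gives (iii). □

**Theorem 15** *Assume $H(\mathrm{mod})$ and $H(\Theta)$. For every sufficiently small $\varepsilon$, each of the following statements holds for some nonnegative $u^*\in C^\infty(\overline\Omega)$ depending on $\varepsilon$, with $C=C(N,p)$.*

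(i) *Both $\mathcal N_d(\varepsilon,\Lambda_1)$ and $\mathcal N_V(\varepsilon,\Lambda_1)$ are at least $\Phi(\varepsilon)/C$.*

(ii) *We have $u^*\le1$, and both numbers are at least $\Phi_b(\varepsilon)/C$.*

(iii) *For the single control $(f,b)=(1,0)$, we have $\mathcal N_V(\varepsilon,\{(1,0)\})\ge\varepsilon^{-\max\{p,2\}}/C$.*

***Proof*** For (i) and (ii), apply Lemma 12 to the chain and the controls of Lemma 14. If the tolerances are small, each triple produces a fluctuation of size at least $\sigma/2$ in both distances. It remains to rescale $\varepsilon$ by a constant.

For (iii), let $\bar p=\max\{p,2\}$ and $t=\varepsilon^{\bar p}$. Fix a nonzero $\varphi\in C_c^\infty(\Omega)$ with $0\le\varphi\le1$, supported in $\{|x|<1\}$ if $p\ge2$ and in $\{1/2<\zeta<1\}$ if $p<2$. For small $\varepsilon$, the functions

$$
\psi_j=\kappa\big[(1-4jt)\zeta+(-1)^jt\,\varphi\cos(\varepsilon x_1/t)\big],\qquad0\le j\le\frac1{8t},
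$$

form a chain.

If $p\ge2$, then $|\nabla\psi_j|\le C\kappa\varepsilon$ and $|D^2\psi_j|\le C\kappa\varepsilon^{2-p}$ on $\operatorname{supp}\varphi$. If $p<2$, then $|\nabla\psi_j|\ge\kappa/C$ and $|D^2\psi_j|\le C\kappa$ there. Elsewhere $\psi_j$ is a multiple of $\zeta$. In both cases $|\Delta_p\psi_j|+\psi_j^{p-1}\le C\kappa^{p-1}\le1$ for a small fixed $\kappa$.

Comparison now gives $S^{\psi_j}(1,0)=\psi_j$. The oscillating term gives $\|\psi_j-\psi_{j+1}\|\ge\varepsilon/C$. Lemma 12 and a rescaling of $\varepsilon$ complete the proof. □

Parts (i) and (ii) match Theorem 11, and part (iii) matches Theorem 9. The order $\Phi_b$ cannot be lowered by any prescribed vanishing factor, even if the constant may depend on the obstacle.

**Corollary 16** *Assume $H(\mathrm{mod})$ and $H(\Theta)$, and let $\beta(\varepsilon)>0$ tend to zero as $\varepsilon\to0$. There is one measurable obstacle $0\le u^*\le1$ such that*

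$$
\limsup_{\varepsilon\to0}\frac{\min\{\mathcal N_d(\varepsilon,\Lambda_1),\mathcal N_V(\varepsilon,\Lambda_1)\}}{\beta(\varepsilon)\Phi_b(\varepsilon)}=\infty.
$$

***Proof*** The model is homogeneous: $S^{\alpha\psi}(\alpha^{p-1}c)=\alpha S^\psi c$ for $\alpha>0$. Also, if $v\in K(\psi\vee\alpha)$, then $(v-\alpha)^+\in K(\psi)$ and $E((v-\alpha)^+)\le E(v)$. By (3.1), this gives

$$
\gamma\,d(S^{\psi\vee\alpha}c,S^\psi c)^p\le\alpha\|c\|_{L^1(m)}. \tag{4.7}
$$

We build an infinite chain in blocks, starting with $\alpha_1=1$. Given $0<\alpha_l\le1$, take a chain from Lemma 14 with $\Psi=\Phi_b$. Multiply its members by $\alpha_l$ and its controls by $\alpha_l^{p-1}$. Each triple then has a change larger than $\varepsilon_l=\alpha_l\sigma/2$, and the number of triples is at least $\Phi_b(\varepsilon_l)/C(\alpha_l)$. Choose $\varepsilon$ so small that $\varepsilon_l<1/l$ and this number exceeds $l\beta(\varepsilon_l)\Phi_b(\varepsilon_l)$.

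By (4.7), there is $0<\alpha_{l+1}<\alpha_l$ such that all these changes remain larger than $\varepsilon_l$ when every member $\psi$ is replaced by $\psi\vee\alpha_{l+1}$. The resulting block lies between $\alpha_{l+1}$ and $\alpha_l$. The blocks therefore form one chain, to which we apply Lemma 12. □

***Remark 17*** For $p<2$, Theorems 11 and 15 determine the worst-case order of $\mathcal N_d(\varepsilon,\Lambda_1)$. For $\mathcal N_V(\varepsilon,\Lambda_1)$ they give, with (2.1), only the lower order $\varepsilon^{-p(N-1)}$ and the upper order $\varepsilon^{-2(N-1)}$. We have not closed this gap.

## 5 Optimal values of the distributed-boundary control problems

We turn to Problems 16 and 19 of [5], which correspond below to $\lambda=\infty$ and $\lambda<\infty$, respectively.

**Problem 18** *Given $L\colon V\times\Lambda\to\mathbb R$ and $0<\lambda\le\infty$, find a control attaining*

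$$
J_\lambda=\inf_{c\in\Lambda}L(S_\lambda c,c).
$$

We use the assumptions of [5] on the cost, with continuity in the state strengthened to a local Lipschitz condition.

$\underline{H(L)}$: $L$ is bounded below and satisfies the following conditions.

(i) For each $r>0$ there is $L_r$ such that $|L(u,c)-L(v,c)|\le L_r\|u-v\|$ whenever $\|u\|,\|v\|,\|c\|_\Lambda\le r$.

(ii) $L$ is sequentially lower semicontinuous for strong convergence in $V$ and weak convergence in $\Lambda$.

(iii) $L(u,c)\ge\varrho(\|c\|_\Lambda)$, where $\varrho(s)\to\infty$ as $s\to\infty$.

***Example 19*** The tracking cost of [5, Example 17] satisfies $H(L)$. With target $\nabla\zeta$ it reads

$$
L(u,c)=\frac1p\|\nabla u-\nabla\zeta\|_{p,\Omega}^p+\frac1{p'}\|c\|_\Lambda^{p'}. \tag{5.1}
$$

Even for this cost and bounded obstacles, no rate can be added to Theorems 10 and 20 of [5].

**Theorem 20** *Assume $H(\mathrm{mod})$ and $H(\Theta)$, let $L$ be given by (5.1), and let $\beta(\lambda)>0$ tend to zero as $\lambda\to\infty$. There is a measurable obstacle $0\le u^*\le1$ such that*

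$$
\limsup_{\lambda\to\infty}\frac{\|S_\lambda(1,0)-S_\infty(1,0)\|}{\beta(\lambda)}=\limsup_{\lambda\to\infty}\frac{J_\infty-J_\lambda}{\beta(\lambda)}=\infty.
$$

***Proof*** Take the chain $\psi_j=2^{-j}$. Every obstacle supplied by Lemma 12 has $K=\{0\}$. Hence $S_\infty=0$ and $J_\infty=\|\zeta\|^p/p$.

For $0<s\le2^{-j}$, the control $c_s=(s^{p-1}(\zeta^{p-1}-\Delta_p\zeta),0)$ satisfies $S^{\psi_j}c_s=s\zeta$. Since $p>1$,

$$
L(s\zeta,c_s)=(1-s)^pJ_\infty+O(s^p)<J_\infty
$$

for small $s$. Fix such an $s=s_j$. Comparison with a small multiple of $\zeta$ also shows that $S^{\psi_j}(1,0)\ne0$.

Choose $\delta_j>0$ such that both $J_\infty-L(s_j\zeta,c_{s_j})$ and $\|S^{\psi_j}(1,0)\|$ exceed $2\delta_j$. Choose $\bar\lambda_j>j$ with $\beta\le\delta_j/(j+1)$ on $[\bar\lambda_j,\infty)$. Apply Lemma 12 with $\mathcal C_j=\{(1,0),c_{s_j}\}$ and sufficiently small tolerances. At $\lambda=\lambda_j$, both quotients are at least $j+1$. □

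Let $\mathcal N_J(\varepsilon)$ be the supremum of the integers $l$ for which there are parameters (2.6) with $|J_{\lambda_j}-J_{\lambda_j'}|\ge\varepsilon$ for all $j$.

**Theorem 21** *Let $p\ge2$.*

(i) *Assume $H(a)$, $H(g)$, $H(\phi)$, $H(\Theta)$, $H(0)$ and $H(L)$. For $0<\varepsilon\le1/3$ we have $\mathcal N_J(\varepsilon)\le C\Phi(\varepsilon)$. If the obstacles are bounded by one, then $\mathcal N_J(\varepsilon)\le C\Phi_b(\varepsilon)$. The constants are independent of the obstacles, and depend on $L$ only through $(L_r)$, $\varrho$ and an upper bound for $L(0,0)$.*

(ii) *Assume $H(\mathrm{mod})$ and $H(\Theta)$. For every small $\varepsilon$ there are a smooth obstacle $u^*\ge0$ and a cost satisfying $H(L)$, with*

$$
L_r=1,\qquad\varrho(s)=s^{1/(p-1)}-1,\qquad L(0,0)\le1+C_S,
$$

*such that $\mathcal N_J(\varepsilon)\ge\Phi(\varepsilon)/C$. The same statement holds with $u^*\le1$ and $\Phi_b$ in place of $\Phi$.*

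***Proof*** (i) Since $S_\lambda0=0$, we have $J_\lambda\le L(0,0)$. By $H(L)$(iii), every infimum can be restricted to one ball $\Lambda_r$, independent of $\lambda$ and of the obstacles. The corresponding states are bounded by (3.2). Hence

$$
|J_\lambda-J_{\lambda'}|\le C\sup_{c\in\Lambda_r}\|S_\lambda c-S_{\lambda'}c\|,
$$

and Theorem 11 applies.

(ii) With the controls and functionals of Lemma 14, define

$$
L(u,c)=\min_I\Big\{\big|\ell_I(u)-\tfrac\sigma2\big|+C_S\|c-c_I\|_\Lambda^{1/(p-1)}\Big\}.
$$

This cost is nonnegative and $1$-Lipschitz in $u$. It is a minimum of finitely many functions satisfying $H(L)$(ii), so it satisfies that condition too. The remaining bounds follow from $\|c_I\|_\Lambda\le1$, $C_S\ge1$ and the subadditivity of $s\mapsto s^{1/(p-1)}$.

By Lemma 7(iii), the $I$-th expression, evaluated at $(S_\lambda c,c)$, is smallest at $c=c_I$. Therefore

$$
J_\lambda=\min_I\big|\ell_I(S_\lambda c_I)-\tfrac\sigma2\big|.
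$$

Apply Lemma 12 to the chain of Lemma 14, with all the controls $c_I$ and tolerance $\sigma/20$. By Lemma 14, $J_\lambda\ge7\sigma/20$ at the first and last parameter of each triple, while $J_\lambda\le3\sigma/20$ at the middle one. Each triple thus produces a fluctuation of size at least $\sigma/5$. Rescaling $\varepsilon$ completes the proof. □

## References

1. Alphonse, A., Wachsmuth, G.: Subdifferentials and penalty approximations of the obstacle problem. arXiv:2412.13029
2. Avigad, J., Rute, J.: Oscillation and the mean ergodic theorem for uniformly convex Banach spaces. Ergodic Theory Dynam. Systems **35**, 1009–1027 (2015)
3. Barrett, J.W., Liu, W.B.: Finite element approximation of the $p$-Laplacian. Math. Comp. **61**, 523–537 (1993)
4. Bennett, C., Sharpley, R.: Interpolation of Operators. Academic Press, Boston (1988)
5. Cen, J., Haddad, T., Nguyen, V.T., Zeng, S.: Simultaneous distributed-boundary optimal control problems driven by nonlinear complementarity systems. J. Global Optim. **84**, 783–805 (2022)
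6. Cioranescu, D., Murat, F.: A strange term coming from nowhere. In: Topics in the Mathematical Modelling of Composite Materials, pp. 45–93. Birkhäuser, Boston (1997)
7. Duan, Y., Wang, S., Zhou, Y.Y.: A power penalty approach to a mixed quasilinear elliptic complementarity problem. J. Global Optim. **81**, 901–918 (2021)
8. Giesen, J., Mueller, J., Laue, S., Swiercy, S.: Approximating concavely parameterized optimization problems. Adv. Neural Inf. Process. Syst. **25**, 2105–2113 (2012)
9. Grisvard, P.: Elliptic Problems in Nonsmooth Domains. Pitman, Boston (1985)
10. Jones, R.L., Ostrovskii, I.V., Rosenblatt, J.M.: Square functions in ergodic theory. Ergodic Theory Dynam. Systems **16**, 267–305 (1996)
11. Kohlenbach, U., Safarik, P.: Fluctuations, effective learnability and metastability in analysis. Ann. Pure Appl. Logic **165**, 266–304 (2014)
12. Mairal, J., Yu, B.: Complexity analysis of the Lasso regularization path. In: Proceedings of the 29th International Conference on Machine Learning (2012). arXiv:1205.0079
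13. Moser, J.: A sharp form of an inequality by N. Trudinger. Indiana Univ. Math. J. **20**, 1077–1092 (1971)
14. Schiela, A., Wachsmuth, D.: Convergence analysis of smoothing methods for optimal control of stationary variational inequalities with control constraints. ESAIM Math. Model. Numer. Anal. **47**, 771–787 (2013)
15. Stampacchia, G.: Le problème de Dirichlet pour les équations elliptiques du second ordre à coefficients discontinus. Ann. Inst. Fourier **15**, 189–257 (1965)
16. Wang, S., Yang, X.Q., Teo, K.L.: Power penalty method for a linear complementarity problem arising from American option valuation. J. Optim. Theory Appl. **129**, 227–254 (2006)
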